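# Coupling strength and termination criteria for inexact nested fixed point schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nested iterations $x=S(F(x))$ in which $F$ and $S$ are each evaluated by a warm-started conjugate gradient method. We ask how weak the coupling must be for the outer iteration to converge whatever the inner tolerance. The critical value of the product $L_FL_S$ of the Lipschitz constants has exact order $(\ln\ln\kappa)^{-2}$, where $\kappa$ bounds the condition numbers of the subproblems. Below this order, we prove linear convergence for every termination criterion that takes at least one step, for nonlinear coupling and any number of subproblems. Above it, we construct linear problems that diverge although every inner solve reduces its initial residual by a factor $e^{-\sqrt{\ln\kappa}}$.

*Keywords: Nested fixed point iteration, Conjugate gradients, Partitioned coupling, Dirichlet–Neumann iteration, Termination criteria*

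## 1 Introduction

Suppose that two solvers exchange data, and that each works only briefly on its own problem before handing over. When is it safe to leave the amount of that work entirely to the solvers? We study this question for the iteration

$$Au^{k+1}=b_1(v^k),\qquad Bv^{k+1}=b_2(u^{k+1}), \tag{1}$$

where $A$ and $B$ are symmetric positive definite with condition numbers at most $\kappa$. Let $F=A^{-1}b_1$ and $S=B^{-1}b_2$ have Lipschitz constants $L_F$ and $L_S$ in the energy norms. Both systems are solved by conjugate gradients (CG), starting from the previous iterate. The first solve ends when

$$|Au^{k+1}-b_1(v^k)|\le\tau\,|Au^k-b_1(v^k)|,\qquad \tau<1, \tag{2}$$

where $|\cdot|$ is the Euclidean norm. The second solve ends in the same way.

Birken [1] advocates criterion (2) for such nested schemes, on the grounds that it leads to the exact solution for any $\tau$. His theorems take the existence of a limit as a hypothesis. For linear problems of the form (1), he infers convergence from that of the exact iteration. We will see that this inference fails in general, but that a very mild condition on the coupling restores the conclusion.

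Convergence for an arbitrary number of inner steps is known when the problem has additional structure. For stationary inner iterations, regular splittings and $H$-splittings suffice [2, 3], and there is a corresponding theory for positive definite coupled systems [4]. For problems with an energy, convergence without smallness conditions on the parameters is proved in [5]. Without an energy, the results of [6, 7] require a small inner stopping parameter. In fluid-structure interaction, the effect of limiting the work per solver call has been studied experimentally [8].

With Lipschitz bounds alone, the usual perturbation argument gives little. For an $L$-contraction and an inner error reduction $\vartheta$, it requires $L<(1-\vartheta)/(1+\vartheta)$. For one CG step this means $L<1/\kappa$. Using the orthogonality of CG improves it only to $L<\kappa^{-1/2}$.

The true dependence on $\kappa$ is far weaker. Let $L^*(\kappa)$ be the supremum of the numbers $L$ such that every problem (1) with $L_FL_S\le L$ converges for every $\tau<1$ and every starting vector. We prove that, for large $\kappa$,

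$$\frac1{\big(110\,\ln(128+24\ln\kappa)\big)^2}\;\le\;L^*(\kappa)\;\le\;\frac{60^2}{(\ln\ln\kappa)^2}. \tag{3}$$

The lower bound holds for all $\kappa\ge1$.

For the lower bound, we compare a sequence of CG solves with a linear relaxation. We then estimate the variation of the relaxed sequence, a quantity that Lipschitz maps respect. For the upper bound, we let one solver release stored error piece by piece while the other records it in the opposite order.

Several ingredients come from elsewhere. The sum of the reciprocal Ritz values is used to compare CG with gradient flow by Hucker, Reiß and Stark [9], following Nemirovskii, for one fixed right hand side. The dyadic estimate in Lemma 2 is the variational Rademacher–Menshov argument of Lewko and Lewko [10]. The passage from slowly growing sums of squares to linear convergence follows an idea of Feischl [11]. The logarithmic growth of triangular truncation is classical [12], and Oswald [13] used it for worst case estimates of SOR.

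## 2 Inexact Nested Fixed Point Methods

All statements refer to exact arithmetic.

### 2.1 A single inner solve

Let $A$ be symmetric positive definite, with spectrum in $[\lambda_{\min},\lambda_{\max}]$ and $\lambda_{\max}/\lambda_{\min}\le\kappa$. We write $\langle x,y\rangle=x^TAy$ and $\|x\|^2=\langle x,x\rangle$. For a nonnegative function $G$ of $A$, we put $\|x\|_G^2=\langle Gx,x\rangle$.

An *inner solve* applies CG to a system with exact solution $y$. It starts at $x$ and returns $x'$. Put

$$r=y-x,\qquad z=y-x',\qquad d=x'-x.$$

We use the following standard facts [14]. After $m\ge1$ steps, counting none beyond exact termination,

$$z=\varphi(A)r,\qquad \varphi(\lambda)=\prod_{i=1}^m(1-\lambda/\theta_i),$$

where the Ritz values $\theta_1<\dots<\theta_m$ lie in $[\lambda_{\min},\lambda_{\max}]$. Moreover,

$$\langle z,A\chi(A)r\rangle=0\quad\text{for all polynomials }\chi\text{ with }\deg\chi<m. \tag{4}$$

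In particular $\|d\|^2=\|r\|^2-\|z\|^2$. This quantity increases with $m$, so the first step gives

$$\|d\|^2\ge\frac{\langle Ar,r\rangle^2}{\|Ar\|^2}\ge\frac{\|r\|^2}{\kappa}. \tag{5}$$

We define the *duration* of the solve as

$$T=\min\Big\{\sum_{i=1}^m\frac1{\theta_i},\ \frac1{\lambda_{\min}}\Big\},$$

with $T=0$ if no step is taken. The polynomial $\varphi$ can be very large on the spectrum. Nevertheless, the solve can be compared with a relaxation whose weights lie between zero and one.

**Lemma 1.** *Let $\sigma'\ge0$ and $\sigma=\sigma'+T/2$, and put*

$$G=(I+\sigma A)^{-1},\qquad G'=(I+\sigma'A)^{-1},\qquad Q=\tfrac T2AG.$$

*For any vector $c$, let $c'=c+Q(y-c)$. Then*

$$\|x'-c'\|_{G'}^2\le\|x-c\|_G^2+4\|y-c\|_Q^2.$$

*Proof.* The case $T=0$ is trivial. Otherwise let $H=I-G=\sigma AG$ and $\beta=T/(2\sigma)\in(0,1]$. Then

$$Q=\beta H,\qquad G=(I-Q)G',\qquad 0\le G'-G\le Q.$$

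On polynomials of degree at most $m$, consider the form $(\chi_1,\chi_2)=\langle H\chi_1(A)r,\chi_2(A)r\rangle$. By (4), $\varphi$ is orthogonal to every such polynomial that vanishes at $-1/\sigma$. Hence $\varphi$ is orthogonal to each

$$\varphi_i=(1+\sigma\lambda)\varphi/(\lambda-\theta_i).$$

For $i\ne j$ we likewise have $(\varphi_i,\varphi_j)=(\varphi,\varphi_i\varphi_j/\varphi)=0$. Up to scaling, these polynomials form the Lagrange basis for the nodes $-1/\sigma,\theta_1,\dots,\theta_m$. Thus there are weights $W_i\ge0$ with

$$(\chi_1,\chi_2)=\sum_iW_i\,\chi_1(\theta_i)\chi_2(\theta_i)+\omega^2Z\,\chi_1(-1/\sigma)\chi_2(-1/\sigma), \tag{6}$$

where

$$Z=\|z\|_H^2,\qquad a_i=\frac1{\sigma\theta_i},\qquad \omega=\prod_i\frac1{1+a_i}.$$

Let $\psi=(1-\varphi)/(\sigma\lambda)$, so that $Gd=H\psi(A)r$. Formula (6) gives

$$P_1:=\|d\|_G^2=\sum_iW_ia_i-(1-\omega)^2Z,\qquad P_2:=\langle Gd,z\rangle=(1-\omega)Z,$$

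$$(\psi,\psi)=\sum_iW_ia_i^2+(1-\omega)^2Z.$$

We claim that

$$(\psi,\psi)\le2\beta(P_1+P_2),\qquad \beta Z\le\tfrac32P_2. \tag{7}$$

Suppose first that $T=\sum1/\theta_i$. Then $\sum a_i=2\beta$, and

$$(1+a_1)(1-\omega)=1+a_1-\prod_{i\ge2}(1+a_i)^{-1}\le2\beta.$$

Since $a_1$ is the largest $a_i$, we get

$$(\psi,\psi)\le a_1P_1+(1+a_1)(1-\omega)^2Z\le2\beta(P_1+P_2).$$

If instead $T=1/\lambda_{\min}$, then $(\psi,\psi)=\langle Gd,(\sigma A)^{-1}d\rangle\le2\beta P_1$.

In both cases $\sum a_i\ge2\beta$. Hence $1-\omega\ge2\beta/(1+2\beta)\ge2\beta/3$, which completes the proof of (7).

Now put $s=y-c$, so that $x-c=s-r$ and $x'-c'=(I-Q)s-z$. Expanding the squares and using $G=(I-Q)G'$ gives

$$\|x'-c'\|_{G'}^2-\|x-c\|_G^2\le2\langle Gs,d\rangle-\big(\|r\|_G^2-\|z\|_{G'}^2\big).$$

By (7), the bracket is at least $P_1+2P_2-\beta Z\ge(P_1+P_2)/2$. Again by (7),

$$2\langle Gs,d\rangle\le2\|s\|_H\sqrt{(\psi,\psi)}\le2\|s\|_Q\sqrt{2(P_1+P_2)}\le4\|s\|_Q^2+\tfrac12(P_1+P_2).$$

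The lemma follows. ∎

### 2.2 A sequence of inner solves

Fix a number $\Lambda\ge4$. For a finite sequence $x=(x^k)$, define

$$V_m(x)=\max_{k_0\le\dots\le k_m}\Big(\sum_{i=1}^m\|x^{k_i}-x^{k_{i-1}}\|^2\Big)^{1/2},\qquad [x]=\sup_{m\ge1}m^{-1/\Lambda}V_m(x).$$

Both are seminorms, and neither increases on passing to a subsequence. We first treat the linear relaxation.

**Lemma 2.** *Let $Q_0,\dots,Q_{N-1}$ be functions of $A$ with $0\le Q_k\le I$, and put $M=\sum_k\|Q_k\|$. Let $c^{k+1}=c^k+Q_k(y^k-c^k)$. Then $\big(\sum_k\|y^k-c^k\|_{Q_k}^2\big)^{1/2}$ and every $V_m(c)$ are at most*

$$W=\|y^0-c^0\|+\frac{\sqrt2\,\Lambda}{\ln2}\,(4M)^{1/\Lambda}\,[y].$$

*Proof.* Use coordinates in an eigenbasis of $A$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Let $q_{kj}$ be the eigenvalues of $Q_k$, and let $U_k$ be independent and uniform on $[0,1]$. Define a random sequence by $X^0=c^0$ and

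$$X_j^{k+1}=\begin{cases}y_j^k,&U_k<q_{kj},\\ X_j^k,&\text{otherwise.}\end{cases}$$

Then $\mathbb EX^k=c^k$. By Jensen's inequality,

$$\|y^k-c^k\|_{Q_k}^2\le\mathbb E\|X^{k+1}-X^k\|^2,\qquad \|c^b-c^a\|^2\le\mathbb E\|X^b-X^a\|^2.$$

For scalar sequences write $V=\sup_mV_m$. It suffices to prove $\mathbb E\sum_jV(X_j)^2\le W^2$.

The random set $\mathcal K=\{k:U_k<\|Q_k\|\}$ has expected size $M$. Let $\hat y$ be the subsequence of $y$ indexed by $\mathcal K\cup\{0\}$. Apart from its initial value and repetitions, $X_j$ is a subsequence of $\hat y_j$. Therefore

$$V(X_j)\le|y_j^0-c_j^0|+V(\hat y_j).$$

If $\mathcal K$ is empty, the last term vanishes. Otherwise, repeat the final entry of $\hat y$ until it has $2^s$ increments, with $2^s<2\,\#\mathcal K$. Let $\mathcal D_l$ be the partition of the index range into $2^l$ equal intervals. Every index interval is a union of nonoverlapping dyadic intervals, at most two from each $\mathcal D_l$. Hence

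$$V(\hat y_j)\le\sqrt2\sum_{l=0}^s\Big(\sum_{[a,b]\in\mathcal D_l}|\hat y_j^b-\hat y_j^a|^2\Big)^{1/2}.$$

Minkowski's inequality in $j$ gives

$$\Big(\sum_jV(\hat y_j)^2\Big)^{1/2}\le\sqrt2\sum_{l=0}^s2^{l/\Lambda}[y]\le\frac{\sqrt2\,\Lambda}{\ln2}\,(4\,\#\mathcal K)^{1/\Lambda}[y].$$

Finally, $\mathbb E(4\,\#\mathcal K)^{2/\Lambda}\le(4M)^{2/\Lambda}$ by concavity. ∎

Combining the two lemmas shows how much CG can amplify the variation of a moving solution.

**Theorem 1.** *For $0\le k<N$, let $x^{k+1}$ result from an inner solve with any number of steps, starting at $x^k$, for the system with exact solution $y^k$. Suppose that $\Lambda\ge4$ and*

$$e^\Lambda\ge\min\{4N,\ 8\ln(1+N\kappa/2)\}. \tag{8}$$

*Then*

$$[x]\le9\|y^0-x^0\|+50\Lambda\,[y].$$

*Proof.* Fix $k_0\le\dots\le k_m$. These indices cut $[0,k_m]$ into at most $m+1$ intervals $J=[a,b]$. Let $T_k$ be the durations of the solves. On each $J$, define

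$$\sigma_k=\tfrac12\sum_{j=k}^{b-1}T_j,\qquad G_k=(I+\sigma_kA)^{-1}\quad(a\le k\le b),$$

and $Q_k=\frac12T_kAG_k$ for $a\le k<b$. Put $Q_k=0$ for $k\ge k_m$.

We have $\|Q_k\|\le1$ and

$$\|Q_k\|=1-\frac{1+\sigma_{k+1}\lambda_{\max}}{1+\sigma_k\lambda_{\max}}\le\ln\frac{1+\sigma_k\lambda_{\max}}{1+\sigma_{k+1}\lambda_{\max}}.$$

Since $T_k\le1/\lambda_{\min}$, summing gives $M\le\min\{N,\ 2m\ln(1+N\kappa/2)\}$. By (8), $4M\le me^\Lambda$.

Let $c$ be the sequence of Lemma 2 with $c^0=x^0$. Put

$$w=x-c,\qquad E_J=\sum_{k=a}^{b-1}\|y^k-c^k\|_{Q_k}^2,\qquad H_J=I-G_a.$$

Then $\sum_JE_J\le W^2$. Since $G_b=I$, summing Lemma 1 over $J$ gives

$$\|w^b\|^2\le\|w^a\|^2-\|w^a\|_{H_J}^2+4E_J.$$

As $w^0=0$, it follows that

$$\sum_J\|w^a\|_{H_J}^2\le4W^2. \tag{9}$$

To bound the increments of $w$, we use a second comparison sequence on $J$, namely

$$\tilde c^k=c^k+R_kw^a,\qquad R_k=G_aG_k^{-1}.$$

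Here $R_a=I$, $R_b=G_a$ and $R_{k+1}=(I-Q_k)R_k$. Thus $\tilde c$ satisfies the same recursion as $c$, and $\tilde c^a=x^a$. Also,

$$\sum_kQ_kR_k^2\le\sum_kQ_kR_k=H_J.$$

Lemma 1, applied with $\tilde c$, now yields

$$\|w^b-G_aw^a\|\le2\Big(\sum_{k=a}^{b-1}\|y^k-\tilde c^k\|_{Q_k}^2\Big)^{1/2}\le2\sqrt{E_J}+2\|w^a\|_{H_J}.$$

Since $\|H_Jw^a\|\le\|w^a\|_{H_J}$, we obtain $\|w^b-w^a\|\le2\sqrt{E_J}+3\|w^a\|_{H_J}$. By (9),

$$\Big(\sum_J\|w^b-w^a\|^2\Big)^{1/2}\le8W.$$

The increments of $c$ contribute at most $W$, by Lemma 2. Therefore

$$V_m(x)\le9\|y^0-x^0\|+\frac{9\sqrt2\,e}{\ln2}\,\Lambda\,m^{1/\Lambda}[y].$$

The numerical factor in the second term is less than $50$. ∎

### 2.3 The nested iteration

We now allow $p$ subproblems, solved in turn:

$$A_ix_i^{k+1}=b_i(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_p^k),\qquad i=1,\dots,p. \tag{10}$$

Each $A_i$ is symmetric positive definite with condition number at most $\kappa$, and each block is measured in its own energy norm. We assume that $f_i=A_i^{-1}b_i$ satisfies

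$$\|f_i(x)-f_i(\tilde x)\|\le\sum_jL_{ij}\|x_j-\tilde x_j\|\quad\text{for all }x,\tilde x,$$

with a nonnegative matrix $\mathbf L=(L_{ij})$. For (1), its spectral radius is $\rho(\mathbf L)=\sqrt{L_FL_S}$.

Each system is solved by CG starting at $x_i^k$, with at least one step unless its residual is zero. Criterion (2) enforces this. Let $\gamma\in[\kappa^{-1/2},1]$ be such that every inner solve satisfies $\|d\|\ge\gamma\|r\|$. By (5), the choice $\gamma=\kappa^{-1/2}$ is always possible.

**Theorem 2.** *Put*

$$N=\lceil(50/\gamma)^4\rceil,\qquad \Lambda=\min\{\ln(128+24\ln\kappa),\ \ln(4N)\}.$$

*If $\rho(\mathbf L)<1/(110\Lambda)$, then $f$ has a unique fixed point $x^*$. Whatever the numbers of inner steps, the iterates satisfy*

$$\|x^k-x^*\|\le20\cdot2^{-\lfloor k/N\rfloor}\,\|x^0-x^*\|,$$

*where $\|x\|^2$ is a sum of the squared block energy norms with suitable fixed positive weights.*

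*Proof.* Let $L=1/(110\Lambda)$. The vectors $\xi=(LI-\mathbf L)^{-1}\mathbf 1$ and $\zeta=(LI-\mathbf L^T)^{-1}\mathbf 1$ are positive, with $\mathbf L\xi\le L\xi$ and $\mathbf L^T\zeta\le L\zeta$. By the Schur test, $D=\operatorname{diag}\sqrt{\zeta_i/\xi_i}$ satisfies $|D\mathbf LD^{-1}|\le L$ in the spectral norm.

Multiplying $A_i$ and $b_i$ by $D_{ii}^2$ leaves the iterates unchanged and replaces $\mathbf L$ by $D\mathbf LD^{-1}$. We may therefore assume $|\mathbf L|\le L$ and use unit weights. Then $f$ is a contraction, so $x^*$ exists and is unique.

We have $\Lambda\ge4$. Also $N\le50^4\kappa^2+1$, so that $\ln(1+N\kappa/2)\le16+3\ln\kappa$. Thus (8) holds.

Let $y_i^k$ be the exact solution of system (10), and let $e^k=x^k-x^*$. Define

$$X_i=[(x_i^*,x_i^0,\dots,x_i^N)],\qquad Y_i=[(x_i^*,y_i^0,\dots,y_i^{N-1})].$$

The Lipschitz bounds and Minkowski's inequality give $Y_i\le\sum_jL_{ij}X_j$. Since $\|y_i^0-x_i^0\|\le Y_i+\|e_i^0\|$, Theorem 1 gives

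$$X_i\le\|e_i^0\|+9\big(Y_i+\|e_i^0\|\big)+50\Lambda Y_i\le10\|e_i^0\|+55\Lambda Y_i.$$

Taking Euclidean norms over $i$, we find $|X|\le10\|e^0\|+|X|/2$. Hence $|X|\le20\|e^0\|$.

Write $d^k=x^{k+1}-x^k$. The bound on $X$ implies

$$\|e^k\|\le20\|e^0\|\quad(k\le N),\qquad \sum_{k<N}\|d^k\|^2\le400\sqrt N\,\|e^0\|^2. \tag{11}$$

So there is some $k<N$ with

$$\|d^k\|\le20N^{-1/4}\|e^0\|\le\tfrac25\gamma\|e^0\|.$$

On the other hand,

$$\|e^k\|\le\|y^k-x^k\|+\|y^k-x^*\|\le\gamma^{-1}\|d^k\|+L\big(\|e^k\|+\|d^k\|\big).$$

For this $k$ we conclude that $\|e^k\|\le\frac54\gamma^{-1}\|d^k\|\le\frac12\|e^0\|$.

We restart the argument at $k$ and repeat. The error is halved at least once every $N$ steps, and (11) bounds it in between. ∎

This proves the lower bound in (3). The condition involves $p$ only through $\rho(\mathbf L)$.

### 2.4 Application: Dirichlet–Neumann coupling

Consider the equations $-\alpha_i\Delta u_i=g(u_i,\nabla u_i)$ on two adjacent subdomains $\Omega_1$ and $\Omega_2$. Values and fluxes are continuous across the interface, and each subdomain has an outer boundary with zero Dirichlet data. The function $g$ has Lipschitz constant $L_g$. It may contain convection, so the problem need not have an energy.

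Take conforming finite element spaces that match on the interface, and let $a_i$ be the bilinear forms of $-\alpha_i\Delta$. Let $E$ be a linear discrete extension from $\Omega_2$ to $\Omega_1$ that preserves interface values and satisfies $\|\nabla Ev\|_{L^2}\le C_E\|\nabla v\|_{L^2}$. Write $u_1=u+Ev$ and $u_2=v$, where $u$ vanishes on $\partial\Omega_1$.

With $g_i(w;\phi)=\int_{\Omega_i}g(w,\nabla w)\,\phi$, the Dirichlet–Neumann iteration [15] with lagged source terms is

$$\begin{aligned}
a_1(u^{k+1},\phi)&=g_1(u^k+Ev^k;\phi)-a_1(Ev^k,\phi),\\
a_2(v^{k+1},\psi)&=g_2(v^k;\psi)+g_1(u^{k+1}+Ev^k;E\psi)-a_1(u^{k+1}+Ev^k,E\psi).
\end{aligned}$$

Here $\phi$ and $\psi$ range over the spaces of $u$ and $v$. This has the form (10).

Put $\mu=C_E\sqrt{\alpha_1/\alpha_2}$. The Cauchy–Schwarz and Poincaré inequalities give, entrywise,

$$\mathbf L\le\begin{pmatrix}0&\mu\\ \mu&\mu^2\end{pmatrix}+CL_g\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

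where $C$ depends only on the domains, the $\alpha_i$ and $C_E$. On quasi-uniform meshes, $\kappa=O(h^{-2})$. Theorem 2 therefore gives convergence for every $\tau<1$ once $\mu+\mu^2+2CL_g$ is below a constant times $1/\ln\ln(1/h)$.

The choice of $E$ matters. Reflection between mirror-image meshes has $C_E=1$, whereas extension by zero has $C_E$ of order $h^{-1/2}$.

### 2.5 A note on the termination criterion and convergence speed

Theorem 2 allows the criterion to change from one solve to the next. It also covers a fixed symmetric positive definite preconditioner for each subproblem. Indeed, preconditioned CG is CG for a transformed system with the same energy norm. In that case $\kappa$ refers to the preconditioned matrices.

Suppose next that every inner solve reduces the *energy* error by a factor $\vartheta<1$. Then we may take $\gamma\ge\sqrt{1-\vartheta^2}$, which gives

$$\Lambda\le18+2\ln\frac1{1-\vartheta^2}.$$

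Both the admissible coupling and the rate are now bounded independently of $\kappa$. As $\vartheta\to1$, the guaranteed admissible coupling decays like $1/\ln\frac1{1-\vartheta}$, compared with $1-\vartheta$ in the usual perturbation argument.

## 3 Divergence Results

We now prove the upper bound in (3). We first construct a divergent sequence of coordinate updates and then show that CG carries it out. Throughout this section, $|\cdot|$ denotes the Euclidean or spectral norm.

### 3.1 Testcase: Coordinate updates

We work in a Euclidean space whose coordinates are split into two groups, one for each solver. A matrix is *off-diagonal* if it maps each group into the other. Let $\Pi_t$ be the projection onto the first group for even $t$ and onto the second for odd $t$.

**Lemma 3.** *For every sufficiently large odd $n$, there exist*

- *an even number $N$ with $n\le N\le2n^3$,*
- *such a space, with a rank in $\{0,\dots,n^2+1\}$ assigned to each coordinate,*
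- *an off-diagonal matrix $K$ with $|K|\le3\pi/\ln n$,*
- *vectors $x^t$, $t\in\mathbb Z$, with $x^{t+N}=2x^t$,*

*for which $r^t=\Pi_t(K-I)x^t$, $d^t=x^{t+1}-x^t$ and $R=n^N$ have the following properties.*

*(i) The vector $d^t$ is the component of $r^t$ on the coordinates of one rank, and $r^t$ vanishes on all smaller ranks.*

*(ii) For $0\le t<N$ we have $|r^t|\le R$. The matrix $D=(d^0,\dots,d^{N-1})$ satisfies $|D\alpha|\ge|\alpha|/R$ for all $\alpha$.*

*Proof.* **The coupling.** Let $H$ be the $n\times n$ matrix with entries

$$H_{lj}=\frac1{\pi(l+j-n-1/2)}.$$

Reversing its columns gives a section of the Toeplitz matrix with symbol $ie^{-i\theta/2}$, $0<\theta<2\pi$. Hence $|H|\le1$.

Let $H^+$ retain only the entries with $l+j>n$. This matrix is symmetric, and its $l$-th row sum is at least $(1+\ln l)/\pi$. Testing with the constant vector and using $n!\ge(n/e)^n$, we see that its largest eigenvalue $\nu$ satisfies

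$$\frac{\ln n}{\pi}\le\nu\le n.$$

Let $a$ be a unit eigenvector for $\nu$, and put $\ell=2/\nu$. For large $n$ we have $2/n\le\ell\le1/2$.

The main coordinates are a scalar $w_0$ and layers $w_1,\dots,w_n\in\mathbb R^n$. Even indices form the first group and odd indices the second. Entry $j$ of layer $i$, written $(i,j)$, has rank $(i-1)n+j$. The scalar $w_0$ has rank $n^2+1$.

With $\xi=\ell^nH^{n-1}a-2^{n-2}\ell a$, define

$$(K_0w)_1=\ell w_0a,\qquad (K_0w)_{i+1}=\ell Hw_i\quad(1\le i<n),\qquad (K_0w)_0=\frac{2\,\xi^Tw_n}{|\xi|^2}.$$

Since $n$ is odd, $K_0$ is off-diagonal. Also $|\xi|\ge\ell(2^{n-2}-1)\ge2/\ell$ for large $n$, so $|K_0|\le\ell$.

**The updates.** Call $K_0w-w$ the defect. To *update* a coordinate means to add its defect to it. Start from

$$w_0=1,\qquad w_i=\ell^iH^{i-1}a\quad(1\le i<n),\qquad w_n=\xi.$$

First update $w_0$, which becomes $2$. Then perform phases $i=1,\dots,n-1$, each consisting of two parts:

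1. Update $(i+1,1),\dots,(i+1,n)$, in this order.
2. For $j=1,\dots,n$, update $(i,j)$ and then $(i+1,1),\dots,(i+1,n-j)$.

We claim that at the start of phase $i$, layers $1,\dots,i-1$ have zero defect and layer $i$ has defect $2^{i-1}\ell a$. This is clear for $i=1$.

During phase $i$, the defect of layer $i$ is removed one entry at a time. The last update of $(i+1,l)$ precedes exactly those updates of $(i,j)$ for which $j>n-l$. Hence layer $i+1$ ends the phase with defect

$$\ell H^+(2^{i-1}\ell a)=2^i\ell a.$$

This proves the claim. It also shows that after the last phase,

$$w_i=2\ell^iH^{i-1}a\quad(1\le i<n),\qquad w_n=2\xi.$$

So the whole state has doubled.

Whenever a coordinate is updated, all coordinates of smaller rank in its own group have zero defect. Within a phase, this follows from the claim and the order of the updates. For $w_0$, it holds because the even layers initially have zero defect.

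There are at most $n^3$ updates. Insert idle steps so that the groups alternate, beginning with the first and ending with the second. This gives steps $t=0,\dots,N-1$, where $N$ is even and $n\le N\le2n^3$. Each step receives the rank of the coordinate it updates, and idle steps receive rank $0$.

**Making the increments independent.** Add coordinates $s_1,\dots,s_{N-1}$, and write $s_0=w_0$. Give $s_t$ the group and rank of step $t$, and the initial value $n^{-t}$. Extend $K_0$ to $K$ by

$$(Kx)_{s_t}=s_{t-1}/n\qquad(1\le t<N).$$

Then $K$ is off-diagonal and $|K|\le\ell+1/n\le3\pi/\ln n$.

At step $t\ge1$, also update $s_t$. At that moment it is the only new coordinate with a nonzero defect, and this defect is $n^{-t}$. At step $0$, all new coordinates have zero defect. Thus (i) holds, and the new coordinates double as well. We extend the resulting states $x^t$ to all $t\in\mathbb Z$ by $x^{t+N}=2x^t$.

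For $0\le t,t'<N$, the $s_{t'}$-coordinate of $d^t$ equals $n^{-t}$ if $t'=t$ and zero otherwise. This gives the bound on $D$.

Finally, $|x^0|\le2^n$ and $|K|\le1$, so each step at most doubles the norm. Hence $|r^t|\le2^{N+n}\le R$ for $0\le t<N$. ∎

### 3.2 Testcase: Conjugate gradients

**Theorem 3.** *For every sufficiently large $\kappa$, there is a problem (1) with diagonal positive definite matrices $A,B$ of condition number at most $\kappa$, and with linear maps $F,S$ satisfying*

$$L_F,\ L_S\le\frac{60}{\ln\ln\kappa},$$

*for which the following holds. There are a nonzero starting vector and an integer $P\ge1$ such that, for every $\tau\in[e^{-\sqrt{\ln\kappa}},1)$, the iteration with CG stopped as soon as (2) holds satisfies*

$$(u^{k+P},v^{k+P})=2\,(u^k,v^k)\qquad\text{for all }k\ge0.$$

*Proof.* Let $n$ be the largest odd integer not exceeding $(\ln\kappa)^{1/6}$, and apply Lemma 3. Put $\epsilon=\kappa^{-1/(n^2+1)}$. Then

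$$\ln(1/\epsilon)\ge\tfrac12(\ln\kappa)^{2/3}\ge\tfrac12n^4,\qquad \ln R\le2n^3\ln n.$$

Thus $\epsilon\le R^{-8}$ for large $\kappa$.

Let $\Sigma$ be diagonal, with entry $\epsilon^j$ on coordinates of rank $j$. Let $A$ and $B$ be its restrictions to the two groups. Their condition numbers are at most $\kappa$.

We use the variables $x=(A^{1/2}u,B^{1/2}v)$, in which the energy norms are Euclidean. If an inner system has initial error $r$, its residual norm is $|\Sigma^{1/2}r|$. Its first CG step is

$$\tilde d=\alpha\Sigma r,\qquad \alpha=\frac{r^T\Sigma r}{|\Sigma r|^2}.$$

Let $\tilde d^t$ be this step for $r=r^t$, and put $\delta^t=\tilde d^t-d^t$. These vectors lie in the range of $\Pi_t$, and they double with period $N$.

**One step is nearly a coordinate update.** Fix $0\le t<N$ and omit the index. Rescaling $\Sigma$ changes neither the step nor the ratio of residual norms, so we may assume $\Sigma d=d$. Put $z=r-d$. By Lemma 3,

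$$z\perp d,\qquad \Sigma z\perp d,\qquad |\Sigma z|\le\epsilon R,\qquad |\Sigma z|^2\le z^T\Sigma z\le\epsilon R^2,\qquad |d|\ge1/R.$$

Therefore $0\le\alpha-1\le\epsilon R^2/|d|^2\le1$, and

$$|\delta|\le(\alpha-1)|d|+\alpha|\Sigma z|\le3\epsilon R^3\le3R^{-5}. \tag{12}$$

On the support of $r$, the rescaled $\Sigma$ is at most one. Hence

$$\frac{|\Sigma^{1/2}(r-\tilde d)|}{|\Sigma^{1/2}r|}\le R\big(\sqrt\epsilon\,R+3\epsilon R^3\big)\le4\epsilon^{1/4}\le e^{-\sqrt{\ln\kappa}}.$$

So for each tolerance in the theorem, a solve with initial error $r^t$ stops after exactly one step. By homogeneity, this holds for all $t\in\mathbb Z$.

**Correcting the coupling.** It remains to make $r^t$ the actual initial errors. Put

$$\tilde x^t=\sum_{j<t}\tilde d^j.$$

The series converges geometrically, and $\tilde x^{t+N}=2\tilde x^t$.

By (12) and Lemma 3(ii), the matrix $\tilde D=(\tilde d^0,\dots,\tilde d^{N-1})$ has smallest singular value at least

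$$R^{-1}-3\sqrt N\,R^{-5}\ge\frac1{2R}.$$

We can therefore define a matrix $\Delta$ by

$$\Delta\tilde d^t=\delta^{t-1}-K\delta^t\qquad(0\le t<N), \tag{13}$$

with $\Delta=0$ on the orthogonal complement of these vectors. By scaling, (13) holds for all $t$. Its right hand side lies in the group opposite to that of $\tilde d^t$, so $\Delta$ is off-diagonal. Furthermore,

$$|\Delta|\le6\sqrt N\,R^{-5}\cdot2R\le1/n.$$

Let the two blocks of $\tilde K=K+\Delta$ define $F$ and $S$ in the present variables, and set $b_1=AF$ and $b_2=BS$ in the original ones. Since $\ln n\sim\frac16\ln\ln\kappa$ and $18\pi<60$, we have $|\tilde K|\le60/\ln\ln\kappa$ for large $\kappa$. This is the required bound on $L_F$ and $L_S$.

At the state $\tilde x^t$, the active solver has initial error $\tilde r^t=\Pi_t(\tilde K-I)\tilde x^t$. Equation (13) gives $\tilde K\tilde d^t=Kd^t+\delta^{t-1}$. As both $K$ and $\tilde K$ are off-diagonal,

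$$\tilde r^{t+1}-\tilde r^{t-1}=\tilde K\tilde d^t-\tilde d^{t-1}=Kd^t-d^{t-1}=r^{t+1}-r^{t-1}.$$

Both $\tilde r^t$ and $r^t$ tend to zero as $t\to-\infty$. Hence $\tilde r^t=r^t$ for all $t$.

The iteration started at $\tilde x^0$ thus takes precisely the steps $\tilde d^t$. Its starting vector is nonzero, because $\tilde x^0=\tilde x^N-\tilde x^0=\tilde D\mathbf 1$. The theorem follows with $P=N/2$. ∎

This completes the proof of (3). Note that the exact iteration for this problem contracts by the factor $L_FL_S$, which tends to zero as $\kappa$ grows.

## 4 Summary and Conclusions

For two coupled CG solvers, we determined the order of the coupling strength at which convergence ceases to be independent of the inner tolerance. The critical value of $L_FL_S$ is of order $(\ln\ln\kappa)^{-2}$. For any number $p\ge2$ of subproblems, the critical value of $\rho(\mathbf L)$ is accordingly of order $1/\ln\ln\kappa$, since uncoupled blocks can be added to the example.

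In particular, no fixed tolerance in (2), combined with any fixed positive bound on the coupling, guarantees convergence for all problems. The restriction needed is nevertheless almost independent of the conditioning, which supports coarse inner solves for weakly coupled problems.

The result is sharp in order only, and we have not optimized the constants. The divergent example requires extremely large condition numbers and a particular starting vector, and it does not arise from a differential equation. We make no claim that the same divergence occurs for standard discretizations.
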